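# Minimal Indices of Polynomial Tutte Matrices and Their Associated Principal Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige's principal partition for bisubmodular functions yields a block triangularization of skew-symmetric matrices with non-square blocks. We ask what its critical values mean in linear algebra. Substitute generic complex polynomials of a common degree $q$ for the variables of the Tutte matrix of a graph. We determine every minimal index of the resulting polynomial matrix. The indices are the numbers $q(1/|\lambda|-1)$, rounded up or down with explicit multiplicities, where $\lambda$ runs over the negative critical values for a weight vector read off from the Gallai-Edmonds decomposition. The associated chain of sets gives the supports of the null vectors of bounded degree. We then determine the generic minimal indices for every complex matrix space spanned by skew-symmetric matrices of rank two. The result refines Lovász's min-max formula for linear matroid parity. Given the spanning matrices, the indices can be computed deterministically with polynomially many arithmetic operations.

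Keywords: Principal partition, Tutte matrix, minimal index, Kronecker canonical form, matroid parity

2020 MSC: 05C70, 15A22, 90C27

## 1. Introduction

Fujishige [9] carried the theory of principal partitions (see [8]) over to bisubmodular functions. One of his examples is the function that Iwata [10] used to block-triangularize skew-symmetric matrices. With a parameter added, it produces a chain of vertex sets, a sequence of critical values, and a triangularization whose blocks need not be square [9, Section 5.3].

Non-square blocks also occur in Kronecker's canonical form of a singular pencil. Their sizes are given by the *minimal indices*, the degrees of a smallest polynomial basis of the kernel. This suggests the following question.

*Take a generic pencil of skew-symmetric matrices supported on a graph. Does a principal partition of the graph determine its minimal indices?*

The number of indices is the deficiency of the graph, by Tutte's rank theorem. For sparse pencils without skew-symmetry, the sums of the indices have been characterized combinatorially [11, 12]. For generic skew-symmetric pencils of prescribed rank with no zero pattern, the indices differ by at most one [5]. We know of no earlier description of the individual indices for general graphs.

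We answer the question affirmatively over $\mathbb C$, for generic entries of any common degree $q\ge1$. We show that the polynomial null vectors of degree less than $k$ form a space of dimension

$$\max_{S\subseteq V}\Big\{\sum_{C}\max\Big(k-q\,\frac{|C|-1}{2},\,0\Big)-(k+q)|S|\Big\},\tag{1}$$

where $C$ runs over the odd components of $G-S$. Dividing by $k$ and letting $k\to\infty$ gives the Tutte-Berge formula. The maximization (1) turns out to be Fujishige's parametric problem at $\lambda=-q/(k+q)$. The unit weights of [9, Section 5.3] must be changed, however: a factor-critical component on $2m+1$ vertices receives total weight $m+1$.

We also go beyond graphs, to all spaces spanned by skew-symmetric matrices of rank two. Lovász [13, 14] determined the maximum rank in such a space. We determine all the minimal indices, and the number and multiplicities of the eigenvalues, of a generic polynomial matrix with coefficients in it.

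Section 2 fixes notation and deals with the eigenvalues. Section 3 proves the rank formula on which both main results rest. Graphs are treated in Section 4 and general spaces in Section 5. Section 6 compares the results with earlier work, and Section 7 states their limits.

## 2. Definitions and Preliminaries

Vector spaces are finite-dimensional and complex unless stated otherwise. We write $z_+=\max(z,0)$ and $y(Z)=\sum_{i\in Z}y(i)$. The space of polynomials in $s$ of degree less than $k$ is denoted by $\mathcal P_k$, so that $\mathcal P_k=0$ for $k\le0$. *Generic* means outside a proper algebraic subset.

We recall what we need from [9]. Let $f$ be a bisubmodular function on the set $3^V$ of pairs of disjoint subsets of $V$, and let $w:V\to\mathbb R_{>0}$. Taking both weight vectors of [9] equal to $w$, put

$$p_\lambda=\min\{f(X,Y)+w(X)-\lambda w(Y)\mid (X,Y)\in3^V\}\qquad(\lambda\le1).\tag{2}$$

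The minimizers form a signed ring family $\mathcal L_\lambda$, with minimum element $(X^*_\lambda,Y^*_\lambda)$. The *critical values* below $1$ are the breakpoints of $\lambda\mapsto p_\lambda$. Between consecutive critical values all minimizers have the same $Y$, and these sets increase with $\lambda$ [9, Theorems 3.2 and 4.2].

We use two classical theorems (see [6, 18]).

**(E)** (Edmonds) Let $g_j$ $(j\in J)$ be polymatroid rank functions on $I$, and let $n\in\mathbb R^I_{\ge0}$. Consider vectors $y_j\in\mathbb R^I_{\ge0}$ with $\sum_jy_j\le n$ and $y_j(Z)\le g_j(Z)$ for all $j$ and $Z$. The maximum of $\sum_jy_j(I)$ is $\min_{Z\subseteq I}\{\sum_jg_j(Z)+n(I\setminus Z)\}$.

**(R)** (Rado) Let $A_i$ $(i\in Z)$ be nonempty sets of vectors. The maximum rank of a selection of one vector from each set is $\min_{Z'\subseteq Z}\{\dim\operatorname{span}\bigcup_{i\in Z'}A_i+|Z\setminus Z'|\}$.

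Let $B_e$ $(e\in E)$ be skew-symmetric matrices of the same order and of rank at most two. Put $T(t)=\sum_et_eB_e$ for $t\in\mathbb C^E$, and let $2\nu$ be its maximum rank. Fix $q\ge1$. Throughout, $t(s)=(t_e(s))_{e\in E}$ is a generic vector of polynomials of degree $q$, and

$$M(s)=T(t(s)).$$

Among the polynomial bases of the kernel of $M$ over $\mathbb C(s)$, take one with the least sum of degrees. Its degrees $\varepsilon_j$ are the *minimal indices* of $M$. Let $\mathcal N_k$ be the space of polynomial null vectors of degree less than $k$. By [7],

$$\dim\mathcal N_k=\sum_j(k-\varepsilon_j)_+\qquad(k=0,1,\dots),\tag{3}$$

and these dimensions determine the indices.

For a skew-symmetric matrix, the index sum theorem [4] says that $2\sum_j\varepsilon_j$ plus the total degree of the finite and infinite elementary divisors equals $q$ times the rank. In particular $\varepsilon_j\le q\nu$. Thus finitely many values of $k$ determine (3), and we may impose genericity separately for each $k$.

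For integers $a>0$ and $b\ge0$, let $\mathrm{Bal}(a,b)$ be the multiset of $a$ integers that have sum $b$ and differ by at most one. For every integer $k$,

$$\sum_{\varepsilon\in\mathrm{Bal}(a,b)}(k-\varepsilon)_+=(ka-b)_+,\tag{4}$$

because no two of the numbers $k-\varepsilon$ have strictly opposite signs.

The *Pfaffian vector* of a skew-symmetric matrix of order $2m+1$ consists of its principal Pfaffians of order $2m$, with alternating signs. It is a null vector, and it spans the kernel when the rank is $2m$. Whatever the rank, a matrix of this order with polynomial entries of degree at most $q$ has a nonzero null vector of degree at most $qm$. Indeed, take the Pfaffian vector of a largest nonsingular principal submatrix bordered by one more index, and extend it by zeros.

**Lemma 2.1.** *Let $\xi(t)$ be a nonzero vector of homogeneous polynomials of degree $m$ with no nonconstant common factor. Then $\xi(t(s))$ has degree $qm$ and vanishes at no $s\in\mathbb C$. Hence, for $h\in\mathbb C(s)$, the vector $h\,\xi(t(s))$ is polynomial of degree less than $k$ if and only if $h\in\mathcal P_{k-qm}$.*

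(Proof) The zero set of $\xi$ has codimension at least two. For fixed $s_0$, the curves $t(s)$ with $\xi(t(s_0))=0$ therefore have codimension at least two. Their union over $s_0\in\mathbb C$ has codimension at least one. Finally, the coefficient of $s^{qm}$ is the value of $\xi$ at the leading coefficient of $t(s)$, which is nonzero. □

**Lemma 2.2.** *The matrix $M$ has no eigenvalue at infinity and has exactly $q\nu-\sum_j\varepsilon_j$ distinct finite eigenvalues. Each of them has two elementary divisors, both linear.*

(Proof) The leading coefficient of $M$ has rank $2\nu$, so infinity is not an eigenvalue. Since $B_e\wedge B_e=0$, the principal Pfaffians of $T(t)$ have degree at most one in each $t_e$. Hence the greatest common divisor $\pi(t)$ of those of order $2\nu$ is squarefree. By Lemma 2.1, their greatest common divisor after substitution is $\pi(t(s))$. This polynomial has full degree and simple roots, because that is already true for $t(s)=c+s^qc'$ with $c,c'$ generic.

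The greatest common divisor of all minors of $M$ of order $2\nu$ divides $\pi(t(s))^2$. At a root of $\pi(t(s))$ the rank drops by at least two. So the eigenvalues are these roots, each with exactly two linear elementary divisors. The index sum theorem gives their number. □

For $q=1$, the canonical form of $M$ under congruence [19] thus has one block of order $2\varepsilon_j+1$ for each $j$, and blocks of order two with distinct eigenvalues. It remains to find the $\varepsilon_j$.

## 3. A Rank Formula for Polynomial Vectors

We begin with a classical property of general points (compare [3]).

**Lemma 3.1.** *Let $Q\subseteq\mathcal P_k$ be a subspace and let $0\le n\le k$. For all but finitely many $p\in\mathbb C$, the space $O=(s-p)^{k-n}\mathcal P_n$ satisfies $O\cap Q=0$ or $O+Q=\mathcal P_k$.*

(Proof) Suppose that $p$ is not a zero of the Wronskian of a basis of $Q$. Then the orders of vanishing at $p$ of the nonzero members of $Q$ are $0,1,\dots,\dim Q-1$. If $\dim Q\le k-n$, then $O\cap Q=0$. Otherwise $Q$ maps onto $\mathcal P_k/O$. □

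A *configuration* consists of finite sets $I$ and $J$, vector spaces $R_j$, vectors $\alpha_{ji}\in R_j$, and integers $n_i,k_j$ with $0\le n_i\le k_j$ for all $i\in I$ and $j\in J$. Let $r_j(Z)$ be the rank of $(\alpha_{ji})_{i\in Z}$. For parameters $\tau_{ji},p_i\in\mathbb C$ define

$$\Phi:\bigoplus_{i\in I}\mathcal P_{n_i}\to\bigoplus_{j\in J}R_j\otimes\mathcal P_{k_j},\qquad\Phi(h)_j=\sum_{i\in I}\tau_{ji}\,\alpha_{ji}\otimes(s-p_i)^{k_j-n_i}h_i.$$

**Lemma 3.2.** *For generic parameters,*

$$\operatorname{rank}\Phi=\min_{Z\subseteq I}\Big\{\sum_{j\in J}k_jr_j(Z)+n(I\setminus Z)\Big\}.\tag{5}$$

(Proof) For any parameters, the summands indexed by $Z$ are mapped into a space of dimension $\sum_jk_jr_j(Z)$. This gives $\le$. For the converse, let $H$ be the bipartite graph on $I$ and $J$ with an edge $ji$ whenever $\alpha_{ji}\ne0$.

*Step 1: $H$ is a forest.* By induction on $|I|$ we find parameters and a set $Z$ for which the rank equals the expression in braces. The case $I=\emptyset$ is trivial. Otherwise one of the following cases occurs. All $\tau_{ji}$ are taken nonzero.

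(a) Some $i\in I$ is isolated. Deleting $i$ does not change the rank. Add $i$ to the set given by induction.

(b) Some $j\in J$ has exactly one neighbor $i$. Then $\Phi(h)=0$ forces $h_i=0$, so deleting $i$ lowers the rank by $n_i$. Keep the set given by induction.

(c) Some $i\in I$ has exactly one neighbor $j$. Let $\Phi'$ be the map obtained by deleting $i$. Let $\Phi''$ be obtained from $\Phi'$ by replacing $R_j$ with $R_j/\mathbb C\alpha_{ji}$. Both come from forests. Fix parameters that are generic for both, and put

$$Q=\{g\in\mathcal P_{k_j}\mid\alpha_{ji}\otimes g\in\operatorname{Im}\Phi'\}.$$

This space does not depend on $p_i$. Choose $p_i$ by Lemma 3.1, with $O=(s-p_i)^{k_j-n_i}\mathcal P_{n_i}$. If $O\cap Q=0$, then $\operatorname{rank}\Phi=n_i+\operatorname{rank}\Phi'$, and we keep the set for $\Phi'$. Otherwise $\operatorname{Im}\Phi$ contains $\alpha_{ji}\otimes\mathcal P_{k_j}$. Then $\operatorname{rank}\Phi=k_j+\operatorname{rank}\Phi''$, and we add $i$ to the set for $\Phi''$.

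*Step 2: reduction to a forest.* Let $\mu$ be the right-hand side of (5). Call $y=(y_j)$ *feasible* if it satisfies the constraints of (E) for $g_j=k_jr_j$. Take a feasible $y$ of total value $\mu$. Note that $y_j$ vanishes outside the neighborhood $N(j)$ of $j$ in $H$. We use two operations.

*Deletion.* If $y_j(i)=0$ on an edge $ji$, replace $\alpha_{ji}$ by $0$. Then $y$ stays feasible. The operation amounts to setting $\tau_{ji}=0$, so the generic rank does not increase.

*Splitting.* Suppose that $y_j(S)=k_jr_j(S)$ for a nonempty proper subset $S$ of $N(j)$. Let $R'$ be the span of $(\alpha_{ji})_{i\in S}$, and write $R_j=R'\oplus R''$. Replace $j$ by two elements $j',j''$ with $k_{j'}=k_{j''}=k_j$. To $j'$ assign $R'$ and the vectors $\alpha_{ji}$ for $i\in S$. To $j''$ assign $R''$ and the $R''$-components of $\alpha_{ji}$ for $i\notin S$. Their other vectors are zero.

Divide $y_j$ between $j'$ and $j''$ accordingly. The result is feasible, since for $Z\subseteq I\setminus S$,

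$$y_j(Z)=y_j(Z\cup S)-y_j(S)\le k_j\big(r_j(Z\cup S)-r_j(S)\big).$$

To compare ranks, multiply $\tau_{ji}$ by $\theta\neq0$ for $i\notin S$, and scale $R''$ by $1/\theta$. As $\theta\to0$ the old map tends to the new one. So again the generic rank does not increase.

If $H$ has a cycle, add $\theta$ and $-\theta$ to $y$ alternately along it. This preserves all the sums $\sum_jy_j(i)$ and $y_j(N(j))$. At the largest $\theta\ge0$ for which $y$ is feasible, one of the two operations therefore applies. Each operation either reduces the number of edges, or preserves it and increases the number of nonisolated elements of $J$. Hence we reach a forest after finitely many operations.

This forest has a feasible $y$ of value $\mu$. By Step 1 and (E), its generic rank is at least $\mu$. The same then holds for the original configuration. □

The next theorem is the form in which we apply the lemma.

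**Theorem 3.3.** *Let $E_i$ $(i\in I)$ be disjoint subsets of $E$. Let $\phi_i:\mathbb C^{E_i}\to R_1$ and $\psi_i:\mathbb C^{E_i}\to R_2$ be homogeneous polynomial maps, possibly zero, of degrees $m_i\ge0$ and $m_i+1$. For $Z\subseteq I$, let $\sigma_1(Z)$ be the dimension of the span of all values of the $\phi_i$ with $i\in Z$. Define $\sigma_2(Z)$ likewise from the $\psi_i$. Then, for $k\ge0$, the solutions of*

$$\sum_ih_i\,\phi_i(t(s))=0,\qquad\sum_ih_i\,\psi_i(t(s))=0,\qquad h_i\in\mathcal P_{k-qm_i}\tag{6}$$

*form a space of dimension*

$$\max_{Z\subseteq I}\Big\{\sum_{i\in Z}(k-qm_i)-k\,\sigma_1(Z)-(k+q)\,\sigma_2(Z)\Big\}.\tag{7}$$

(Proof) Put $n_i=k-qm_i$. Discarding all $i$ with $n_i\le0$ changes neither the solution space nor (7), so assume $0<n_i\le k$. The left-hand sides of (6) define a linear map $\Psi$ into $(R_1\otimes\mathcal P_k)\oplus(R_2\otimes\mathcal P_{k+q})$. We must show that

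$$\operatorname{rank}\Psi=\min_Z\{k\sigma_1(Z)+(k+q)\sigma_2(Z)+n(I\setminus Z)\}.$$

The inequality $\le$ holds for every $t(s)$, as in Lemma 3.2. It suffices to find one curve for which $\ge$ holds.

Take a generic $c\in\mathbb C^E$, and put $\alpha_{1i}=\phi_i(c)$ and $\alpha_{2i}=\psi_i(c)$. The sets $E_i$ are disjoint, so (R) gives

$$r_j(Z)=\min_{Z'\subseteq Z}\{\sigma_j(Z')+|Z\setminus Z'|\}\qquad(j=1,2;\ Z\subseteq I).\tag{8}$$

Specialize $t_e(s)=\tau_ic_e(s-p_i)^q$ for $e\in E_i$. By homogeneity, $\Psi$ becomes the map $\Phi$ with $k_1=k$, $k_2=k+q$, $\tau_{1i}=\tau_i^{m_i}$ and $\tau_{2i}=\tau_i^{m_i+1}$. Rescaling $h_i$ does not affect the rank, so only the ratios $\tau_{2i}/\tau_{1i}=\tau_i$ matter. Hence Lemma 3.2 applies for generic $\tau_i$ and $p_i$.

Let $Z$ attain the minimum in (5). Let $Z_1,Z_2$ attain the minima in (8) for this $Z$, and put $Z_0=Z_1\cap Z_2$. Since $n_i\le k$,

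$$\begin{aligned}\operatorname{rank}\Phi&=k\sigma_1(Z_1)+(k+q)\sigma_2(Z_2)+k|Z\setminus Z_1|+(k+q)|Z\setminus Z_2|+n(I\setminus Z)\\&\ge k\sigma_1(Z_0)+(k+q)\sigma_2(Z_0)+n(I\setminus Z_0).\end{aligned}$$

This is the required inequality. □

## 4. The Minimal Indices of a Graph

Let $G=(V,E)$ be a simple graph, with an arbitrary orientation. Its Tutte matrix $T(t)$ has entries $T_{uv}=-T_{vu}=t_e$ for $e=(u,v)$ and zeros elsewhere. In this case $\nu$ is the matching number of $G$.

Let $D$ be the set of vertices exposed by at least one maximum matching. Let $A$ be the set of their neighbors outside $D$, and let $\mathcal D$ be the family of vertex sets of the components of $G[D]$. The Gallai-Edmonds theorem [15] gives the following facts.

- For $v\in C\in\mathcal D$, the graph $G[C\setminus\{v\}]$ has a perfect matching. So does $G-(D\cup A)$.
- The set $A$ can be matched into distinct members of $\mathcal D$.
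- We have $|V|-2\nu=|\mathcal D|-|A|$.

Write $|C|=2m_C+1$ for $C\in\mathcal D$. For $\mathcal C\subseteq\mathcal D$, let $\Gamma(\mathcal C)$ be the set of vertices of $A$ adjacent to $\bigcup\mathcal C$.

**Theorem 4.1.** *For every $k\ge0$,*

$$\dim\mathcal N_k=\max_{\mathcal C\subseteq\mathcal D}\Big\{\sum_{C\in\mathcal C}(k-qm_C)-(k+q)|\Gamma(\mathcal C)|\Big\},\tag{9}$$

*and this number equals* (1). *The union of the supports of the vectors in $\mathcal N_k$ is the union of those $C$ that belong to every maximizer in* (9).

(Proof) For $C\in\mathcal D$, let $\xi_C(t)$ be the Pfaffian vector of the principal submatrix on $C$, extended by zeros. Its coordinate at each $v\in C$ is a nonzero polynomial that involves no edge at $v$. A nonconstant common factor would involve some edge $uv$, and so could not divide the coordinate at $v$. Hence Lemma 2.1 applies to $\xi_C$.

The vector $\eta_C(t)=T(t)\xi_C(t)$ is supported on $\Gamma(\{C\})$. It is homogeneous of degree $m_C+1$ in the variables of the edges meeting $C$, and these edge sets are disjoint for distinct $C$. Its coordinates on $\Gamma(\{C\})$ are nonzero, and no two of them share a monomial. Therefore its values span $\mathbb C^{\Gamma(\{C\})}$.

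Over $\mathbb C(s)$, consider the vectors

$$x=\sum_Ch_C\,\xi_C(t(s))\quad\text{with}\quad\sum_Ch_C\,\eta_C(t(s))=0.$$

They are null vectors of $M$, and they form a space of dimension at least $|\mathcal D|-|A|=|V|-2\nu$. So they are all the null vectors. By Lemma 2.1, $x\in\mathcal N_k$ if and only if $h_C\in\mathcal P_{k-qm_C}$ for all $C$. Theorem 3.3 with $R_1=0$ and $\psi_C=\eta_C$ now gives (9).

Apply Theorem 3.3 also to $\mathcal D\setminus\{C\}$. It shows that $h_C$ vanishes on all of $\mathcal N_k$ exactly when some maximizer omits $C$. If $h_C\ne0$, then $x$ is nonzero at every vertex of $C$. This proves the statement on supports.

Taking $S=\Gamma(\mathcal C)$ shows that (1) is at least (9). Conversely, let $S\subseteq V$. For each odd component $C$ of $G-S$, the principal submatrix of $M$ on $C$ has a nonzero null vector of degree at most $q(|C|-1)/2$. The polynomial combinations of these vectors of degree less than $k$ form a space of dimension at least $\sum_C(k-q(|C|-1)/2)_+$. The matrix $M$ maps this space into $\mathbb C^S\otimes\mathcal P_{k+q}$. Hence $\dim\mathcal N_k$ is at least (1). □

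We now identify (9) with a principal partition. Define

$$f(X,Y)=\max\{|X\cap F|-|Y\cap F|\mid F\text{ is the set of vertices exposed by a matching}\}.$$

This is the bisubmodular function $\rho(Y,X)+|X|-|Y|$ of [9, Section 5.3], where $\rho$ is the rank function of the matching delta-matroid. Define the weights by

$$w(v)=\frac{|C|+1}{2|C|}\quad(v\in C\in\mathcal D),\qquad w(v)=1\quad(v\notin D).\tag{10}$$

Thus $w(C)=m_C+1$ for $C\in\mathcal D$.

**Lemma 4.2.** *For these $f$ and $w$ and for $\lambda<0$,*

$$-p_\lambda=\max_{\mathcal C\subseteq\mathcal D}\Big\{|\mathcal C|-|\Gamma(\mathcal C)|+\lambda\sum_{C\in\mathcal C}(m_C+1)\Big\},\tag{11}$$

*and $\mathcal L_\lambda$ consists of the pairs $(\emptyset,\bigcup\mathcal C)$ for the maximizers $\mathcal C$.*

(Proof) Since $f(X,Y)\ge f(\emptyset,Y)$ and $w>0$, every minimizer in (2) has $X=\emptyset$. The number $-f(\emptyset,Y)$ is the least number of vertices of $Y$ exposed by a matching. We claim that it equals

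$$\delta=\max\Big\{|\mathcal C|-|\Gamma(\mathcal C)|\ \Big|\ \mathcal C\subseteq\mathcal D,\ \bigcup\mathcal C\subseteq Y\Big\}.$$

It is at least $\delta$, because the members of $\mathcal C$ are odd components of $G-\Gamma(\mathcal C)$.

By the deficiency form of Hall's theorem, the bipartite graph between $A$ and $\mathcal D$ has a matching that misses only $\delta$ of the components contained in $Y$. Augment it to a maximum matching, which covers $A$. Then complete it to a matching of $G$ that exposes just one vertex in each missed component, chosen outside $Y$ when possible. This exposes at most $\delta$ vertices of $Y$ and proves the claim.

Since $-\lambda w>0$, a minimizing $Y$ contains nothing besides the union of a family attaining $\delta$. The lemma follows. □

Let $\lambda_1<\dots<\lambda_\ell$ be the negative critical values, and put $\lambda_0=-\infty$ and $\lambda_{\ell+1}=0$. Let $(\emptyset,Y_l)$ be the minimizer for $\lambda_l<\lambda<\lambda_{l+1}$. Clearly $Y_0=\emptyset$. By (11), every matching exposes at least $|V|-2\nu$ vertices of $Y_\ell$. Every maximum matching therefore covers $V\setminus Y_\ell$, and so $Y_\ell=D$. For $l=1,\dots,\ell$ define

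$$w_l=w(Y_l\setminus Y_{l-1}),\qquad a_l=f(\emptyset,Y_{l-1})-f(\emptyset,Y_l)=|\lambda_l|\,w_l.$$

Both are positive integers. The following theorem answers the question of Section 1.

**Theorem 4.3.** *Let $M$ be the Tutte matrix of $G$ with generic complex polynomial entries of degree $q$.*

(i) *The minimal indices of $M$ form the union of the multisets $\mathrm{Bal}(a_l,\,q(w_l-a_l))$ for $l=1,\dots,\ell$. That is, $\lambda_l$ contributes $a_l$ indices, which differ by at most one and have mean $q(1/|\lambda_l|-1)$.*

(ii) *The union of the supports of the null vectors of degree less than $k$ is $Y^*_\lambda$, where $\lambda=-q/(k+q)$.*

(iii) *The matrix $M$ has exactly $q|V\setminus(D\cup A)|/2$ distinct eigenvalues, each with two linear elementary divisors.*

(Proof) For $\lambda=-q/(k+q)$, the objective in (9) is $k+q$ times the objective in (11). Hence (ii) follows from Theorem 4.1 and Lemma 4.2. Moreover $-p_\lambda=\sum_lw_l(\lambda-\lambda_l)_+$, so

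$$\dim\mathcal N_k=-(k+q)\,p_{-q/(k+q)}=\sum_l\big(ka_l-q(w_l-a_l)\big)_+.$$

The case $k=0$ shows that $w_l\ge a_l$, and (i) follows from (3) and (4). The indices have sum $q(w(D)-|\mathcal D|+|A|)=q(\sum_Cm_C+|A|)$. Lemma 2.2 now gives (iii). □

When $q$ is divisible by every $a_l$, no rounding occurs. The minimal indices then determine the negative critical values in turn.

**Example 4.4.** Join one vertex to a new leaf and to one vertex in each of two triangles and a pentagon. The four members of $\mathcal D$ have weights $1,2,2,3$. The negative critical values are $-2/5$ and $-1/3$, with $(a_1,w_1)=(2,5)$ and $(a_2,w_2)=(1,3)$. For $q=1$ the minimal indices are $1,2,2$, so this pencil of order $13$ has blocks of orders $3,5,5$. For $q=2$ the indices are $3,3,4$.

## 5. Extension to Linear Matroid Parity

Let $U$ be a vector space and let $u_e,v_e\in U^*$ for $e\in E$. Define $B_e:U\to U^*$ by

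$$B_ex=u_e(x)v_e-v_e(x)u_e.$$

Every skew-symmetric matrix of rank at most two has this form. We also regard $T(t)=\sum_et_eB_e$ as an alternating form on $U$.

A *cover* of $(U,E)$ consists of a subspace $W\subseteq U$ and a partition of $E$ into nonempty classes $E_i$. Put

$$L_i=\operatorname{span}\{u_e,v_e\mid e\in E_i\},\qquad\overline W_i=W/(W\cap L_i^\perp),\qquad K_i=L_i\cap W^\perp.$$

The *value* of the cover is $\operatorname{codim}W+\sum_i\lfloor\frac12\dim\overline W_i\rfloor$. Lovász [13, 14] proved the following (see also [15, Chapter 11]).

**(L)** The number $\nu$ is the minimum value of a cover. It is also the maximum size of a *matching*, that is, of a set $F\subseteq E$ for which the $2|F|$ functionals $u_e,v_e$ $(e\in F)$ are linearly independent.

A cover of value $\nu$ is called *optimal*. We also apply (L) to a subspace of $U$ and a subset of $E$, by restricting the functionals.

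Given a cover, let $I$ index the classes for which $\dim\overline W_i$ is odd, say $2m_i+1$. For $Z\subseteq I$ put

$$W_Z=W\cap\bigcap_{i\notin Z}L_i^\perp,\qquad K_Z=\sum_{i\in Z}K_i,\qquad m(Z)=\sum_{i\in Z}m_i.$$

The intersection runs over all classes outside $Z$, including those outside $I$. For real $\mu\ge0$ define

$$g_\mu(Z)=\mu\dim W_Z-(2\mu+1)\,m(Z)-(\mu+1)\dim K_Z.\tag{12}$$

This function is supermodular in $Z$, since $\dim W_Z$ is supermodular and $\dim K_Z$ is submodular.

Write $T_i(t)=\sum_{e\in E_i}t_eB_e$ and $M_i=T_i(t(s))$. For $x\in W$, the functional $T_i(t)x$ depends only on the image of $x$ in $\overline W_i$. In particular $T_i(t)$ induces a form on $\overline W_i$. If the image of $x$ is in the radical of that form, then $T_i(t)x\in K_i$.

**Lemma 5.1.** *For every cover, every $Z\subseteq I$ and every $k\ge0$, we have $\dim\mathcal N_k\ge q\,g_{k/q}(Z)$.*

(Proof) For each $i\in Z$ choose a nonzero polynomial vector $\zeta_i$ of degree at most $qm_i$ in the radical of $M_i$ on $\overline W_i$. Require of $x\in W_Z\otimes\mathcal P_k$ that its image in $\overline W_i\otimes\mathcal P_k$ lie in $\mathcal P_{k-qm_i}\zeta_i$. This imposes at most

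$$k(2m_i+1)-(k-qm_i)=(2k+q)m_i$$

linear conditions. When they hold for all $i\in Z$, we have $Mx\in K_Z\otimes\mathcal P_{k+q}$. So at most $(k+q)\dim K_Z$ further conditions give $Mx=0$. □

To obtain equality we first describe the kernel.

**Lemma 5.2.** *Suppose that the cover is optimal, and extend scalars to $\mathbb C(s)$. Then each $M_i$ has rank $2\lfloor\frac12\dim\overline W_i\rfloor$ on $W$. Every null vector of $M$ lies in $W$ and in the radical of each $M_i$ on $W$.*

(Proof) Restricting a form to a hyperplane lowers its rank by at most two. Hence

$$2\nu\le2\operatorname{codim}W+\operatorname{rank}(M|_W)\le2\operatorname{codim}W+\sum_i\operatorname{rank}(M_i|_W)\le2\nu,$$

and equality holds throughout. The last equality gives the ranks. If a null vector $x$ were outside $W$, then $M$ would have the same rank on $W$ as on the span of $W$ and $x$, and the first inequality would be strict. By the middle equality, the images of the maps $M_i|_W:W\to W^*$ are independent. So a vector annihilated by their sum is annihilated by each of them. □

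For an optimal cover and $i\in I$, fix a basis of $\overline W_i$. Let $\xi_i(t)\in\overline W_i$ be the Pfaffian vector of the form induced by $T_i(t)$. It is homogeneous of degree $m_i$, and it is not identically zero by Lemma 5.2. Put

$$\eta_i(t)=T_i(t)\xi_i(t)\in K_i.$$

Call the optimal cover *saturated* if, for every $i\in I$, the values of $\xi_i$ span $\overline W_i$ and the values of $\eta_i$ span $K_i$. Saturated covers take the place of the Gallai-Edmonds decomposition.

**Lemma 5.3.** *A saturated cover exists. In any saturated cover, the coordinates of each $\xi_i$ have no nonconstant common factor.*

(Proof) Take an optimal cover, and suppose that a class $i\in I$ violates one of the two conditions. We show that $(W,E_i)$ has a cover of value at most $m_i$ other than the *trivial* one, which consists of $W$ and the single class $E_i$.

*Case 1: the values of $\xi_i$ lie in a hyperplane of $\overline W_i$.* This hyperplane has dimension $2m_i$. For generic $t$ it contains the nonzero radical vector $\xi_i(t)$, so $T_i(t)$ has rank at most $2m_i-2$ on it. Let $W^-$ be its preimage in $W$. By (L), $(W^-,E_i)$ has a cover of value at most $m_i-1$. As a cover of $(W,E_i)$ it is nontrivial and has value at most $m_i$.

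*Case 2: some $z\in U$ is annihilated by all values of $\eta_i$ but not by $K_i$.* Put $W^+=W+\mathbb Cz$. The quotient $W^+/(W^+\cap L_i^\perp)$ has dimension $2m_i+2$. For generic $t$, the vector $\xi_i(t)$ is a nonzero radical vector of $T_i(t)$ on this quotient. Thus $T_i(t)$ has rank at most $2m_i$ on $W^+$.

By (L), $(W^+,E_i)$ has a cover $(W',\Pi')$ of value at most $m_i$. Then $(W'\cap W,\Pi')$ is a cover of $(W,E_i)$ of value at most $m_i$. If it were trivial, $\Pi'$ would have one class and $W'$ would be $W$ or $W^+$. In either case $(W',\Pi')$ would have value $m_i+1$, a contradiction.

Now replace $W$ and $E_i$ in the original cover by the subspace and the classes of the nontrivial cover just found. The contributions of the other classes cannot increase, so the new cover is optimal. The quantity $\operatorname{codim}W$ plus the number of classes has increased. After at most $\dim U+|E|$ such steps the cover is saturated.

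For the second assertion, suppose that $\xi_i=\pi\xi'$, where $\xi'$ is a polynomial vector and $t_e$ occurs in the polynomial $\pi$. As $\xi_i$ has degree at most one in $t_e$, the vector $\xi'$ does not involve $t_e$. The functional $T_i(t)\xi'$ vanishes on $W$. Taking the coefficient of $t_e$ gives

$$u_e(\xi')v_e-v_e(\xi')u_e=0\quad\text{on }W.$$

Since $t_e$ occurs in $\xi_i$, the form $B_e$ is nonzero on $W$, so $u_e$ and $v_e$ are independent on $W$. Therefore the nonzero functional $u_e$ on $\overline W_i$ annihilates all values of $\xi_i$. This contradicts saturation. □

For a saturated cover put $\varphi(\mu)=\max_{Z\subseteq I}g_\mu(Z)$. This function is convex and piecewise linear, with integral slopes and intercepts. It is nonnegative (take $Z=\emptyset$), and $\varphi(0)=0$. Hence it has a unique expression

$$\varphi(\mu)=\sum_{l=1}^{\ell}(a_l\mu-b_l)_+\qquad(\mu\ge0)\tag{13}$$

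with integers $a_l>0$ and $b_l\ge0$ and strictly increasing ratios $b_l/a_l$.

**Theorem 5.4.** *Let $M=\sum_et_e(s)B_e$, where the $B_e$ are complex skew-symmetric matrices of rank at most two and the $t_e(s)$ are generic of degree $q$. For every $k\ge0$,*

$$\dim\mathcal N_k=\max\big\{k\dim W_Z-(2k+q)\,m(Z)-(k+q)\dim K_Z\big\},\tag{14}$$

*where the maximum is over all covers and all $Z\subseteq I$. Any one saturated cover attains the maximum for all $k$ and $q$, with a suitable $Z$. The minimal indices of $M$ form the union of the multisets $\mathrm{Bal}(a_l,qb_l)$ given by* (13). *There are $q(\nu-\sum_lb_l)$ distinct eigenvalues, each with two linear elementary divisors.*

(Proof) Lemma 5.1 gives $\ge$ in (14). Fix a saturated cover. The natural map $\iota:W_I\to\bigoplus_{i\in I}\overline W_i$ has kernel $W_\emptyset$. Let $R_1$ be its cokernel, and let $\phi_i(t)$ be the image of $\xi_i(t)$ in $R_1$. Put $R_2=W^\perp$ and $\psi_i=\eta_i$.

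Let $x\in\mathcal N_k$. By Lemma 5.2, $x\in W_I\otimes\mathcal P_k$, and its image in $\overline W_i\otimes\mathcal P_k$ is $h_i\xi_i(t(s))$ for some $h_i\in\mathbb C(s)$. By Lemmas 5.3 and 2.1, $h_i\in\mathcal P_{k-qm_i}$. The first equation of (6) holds because $(h_i\xi_i(t(s)))_i=\iota(x)$. The second holds because $Mx=\sum_ih_i\eta_i(t(s))$.

Conversely, let $h$ solve (6). By the first equation, $(h_i\xi_i(t(s)))_i$ lifts coefficientwise to some $x\in W_I\otimes\mathcal P_k$. By the second, $Mx=0$. Thus $x\mapsto h$ maps $\mathcal N_k$ onto the solution space of (6), with kernel $W_\emptyset\otimes\mathcal P_k$.

The subspace $\bigoplus_{i\in Z}\overline W_i$ meets $\iota(W_I)$ in $\iota(W_Z)$. So saturation gives

$$\sigma_1(Z)=2m(Z)+|Z|-\dim W_Z+\dim W_\emptyset,\qquad\sigma_2(Z)=\dim K_Z.$$

Substituting these in (7) and adding $k\dim W_\emptyset$, we obtain

$$\dim\mathcal N_k=q\,\varphi(k/q)=\sum_l(ka_l-qb_l)_+.$$

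This proves (14). The remaining statements follow from (3), (4) and Lemma 2.2. □

**Corollary 5.5.** *Given the functionals $u_e,v_e$, the pairs $(a_l,b_l)$ can be computed deterministically with a number of arithmetic operations and zero tests polynomial in $\dim U$ and $|E|$.*

(Proof) A maximum matching and an optimal cover can be found within such a bound [15, 16]. We follow the proof of Lemma 5.3, so it suffices to test the two conditions for each class $i\in I$.

Maintain the span of the values of $\xi_i$ found so far. If it is not $\overline W_i$, take a nonzero functional $\kappa$ that vanishes on it. Up to a nonzero constant, $\kappa(\xi_i(t))$ is the Pfaffian of $T_i(t)$ on $\ker\kappa$. One maximum matching computation decides whether this Pfaffian is identically zero. If it is, we are in Case 1. If it is not, it is nonzero at the incidence vector of the matching found, and this enlarges the span.

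Treat $\eta_i$ in the same way, taking a vector $z$ annihilated by the current span but not by $K_i$. Up to a nonzero constant, $\eta_i(t)(z)$ is the Pfaffian of $T_i(t)$ on the quotient of dimension $2m_i+2$ in Case 2. We thus reach a saturated cover with polynomially many matching computations.

Each value of $\varphi$ is then found by one submodular function minimization [18]. Since $a_l,b_l\le\dim U$, there are only polynomially many candidates for the breakpoints $b_l/a_l$. Evaluating $\varphi$ at these and at one larger number determines (13). □

## 6. Historical Notes

### 6.1. Principal partitions of graphs

For a bipartite graph every member of $\mathcal D$ is a single vertex, and (10) gives $w\equiv1$. Then (9) amounts to minimizing $|\Gamma(X)|-\frac{k}{k+q}|X|$, which is Tomizawa's problem as described in [9, Section 5.2].

For general graphs, [9, Section 5.3] considers $\rho(Y,X)+|X|-\lambda|Y|$. For both a triangle and a path on five vertices, this problem has the single critical value $2/3$ below $1$, at which $Y$ grows by three vertices. Yet the minimal index is $q$ for the triangle and $2q$ for the path. This is why the weights (10) are needed.

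### 6.2. Generic pencils and matrix spaces

Iwata and Shimizu [11] characterized the sums of the row and column indices of a pencil whose nonzero coefficients are algebraically independent. Iwata and Takamatsu [12] treated mixed pencils. Their models allow the two coefficient matrices to have different patterns, which ours does not. On the other hand, they do not allow the repeated parameters of a skew-symmetric matrix. Dmytryshyn and Dopico [5] found the generic eigenstructure of skew-symmetric matrix polynomials of given rank and odd grade. There the indices form one balanced multiset, whereas Theorem 4.3 gives one for each negative critical value.

For the spaces of Section 5, the rank is given by (L), and the noncommutative rank was determined by Oki and Soma [17]. Decompositions of Gallai-Edmonds type for matroid parity were studied in [16, 20], and Lemma 5.3 is in the same spirit. When all $n_i$ and $k_j$ equal $1$, Lemma 3.2 is the usual linear representation of a matroid union. Canceling cycles and splitting along tight sets are standard devices of polyhedral combinatorics (see [18]).

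### 6.3. Graph Lie algebras

Bolsinov and Zhang [1] defined the Jordan-Kronecker invariant of a complex Lie algebra $\mathfrak g$. It is the type of the canonical form of a generic pencil of forms $(x,y)\mapsto\gamma([x,y])$ with $\gamma\in\mathfrak g^*$.

The two-step nilpotent Lie algebra of $G$ has basis $V\cup E$ and brackets $[u,v]=e$ for $e=(u,v)$. Burde and Dekimpe [2] computed its index, which is the number of Kronecker blocks. Its forms are Tutte matrices bordered by $|E|$ zero rows and columns. So Theorem 4.3 with $q=1$ gives the whole invariant. It consists of $|E|$ trivial Kronecker blocks, one Kronecker block of order $2\varepsilon_j+1$ for each minimal index, and $|V\setminus(D\cup A)|/2$ Jordan blocks of order two with distinct eigenvalues.

## 7. Concluding Remarks

With the weights (10), the negative critical values of the principal partition give the minimal indices of a generic polynomial Tutte matrix. The associated chain gives the supports of its null vectors, degree by degree.

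Only negative parameters were needed, and for these Lemma 4.2 reduces the bisubmodular problem to a submodular one. We have given no algebraic interpretation of the signed ring family at nonnegative parameters.

Our proofs use two hypotheses in an essential way. Lemma 3.1 requires characteristic zero, and we do not know whether Theorem 5.4 holds in positive characteristic. The specialization in Theorem 3.3 requires all coefficient matrices to range over the same space. Skew-symmetric pencils whose two coefficients are supported on different graphs are therefore not covered.

## References

[1] A. V. Bolsinov and P. Zhang: Jordan-Kronecker invariants of finite-dimensional Lie algebras. *Transformation Groups* **21** (2016) 51–86.

[2] D. Burde and K. Dekimpe: The index of nilpotent Lie algebras. arXiv:2505.08331, 2025.

[3] C. Ciliberto and R. Miranda: Interpolation on curvilinear schemes. *Journal of Algebra* **203** (1998) 677–678.

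[4] F. De Terán, F. M. Dopico and D. S. Mackey: Spectral equivalence of matrix polynomials and the index sum theorem. *Linear Algebra and Its Applications* **459** (2014) 264–333.

[5] A. Dmytryshyn and F. M. Dopico: Generic skew-symmetric matrix polynomials with fixed rank and fixed odd grade. *Linear Algebra and Its Applications* **536** (2018) 1–18.

[6] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications* (Gordon and Breach, 1970), pp. 69–87.

[7] G. D. Forney, Jr.: Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control* **13** (1975) 493–520.

[8] S. Fujishige: Theory of principal partitions revisited. In: *Research Trends in Combinatorial Optimization* (Springer, 2009), pp. 127–162.

[9] S. Fujishige: Parametric bisubmodular function minimization and its associated signed ring family. *Discrete Applied Mathematics* **227** (2017) 142–148.

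[10] S. Iwata: Block triangularization of skew-symmetric matrices. *Linear Algebra and Its Applications* **273** (1998) 215–226.

[11] S. Iwata and R. Shimizu: Combinatorial analysis of generic matrix pencils. In: *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science **3509** (Springer, 2005), pp. 335–348.

[12] S. Iwata and M. Takamatsu: On the Kronecker canonical form of singular mixed matrix pencils. Technical Report METR 2015-28, University of Tokyo, 2015.

[13] L. Lovász: On determinants, matchings, and random algorithms. In: *Fundamentals of Computation Theory* (Akademie-Verlag, 1979), pp. 565–574.

[14] L. Lovász: Selecting independent lines from a family of lines in a space. *Acta Scientiarum Mathematicarum* **42** (1980) 121–131.

[15] L. Lovász and M. D. Plummer: *Matching Theory*, North-Holland, 1986.

[16] J. B. Orlin and J. H. Vande Vate: Solving the linear matroid parity problem as a sequence of matroid intersection problems. *Mathematical Programming* **47** (1990) 81–106.

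[17] T. Oki and T. Soma: Algebraic algorithms for fractional linear matroid parity via non-commutative rank. In: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[18] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[19] R. C. Thompson: Pencils of complex and real symmetric and skew matrices. *Linear Algebra and Its Applications* **147** (1991) 323–371.

[20] J. H. Vande Vate: Structural properties of matroid matchings. *Discrete Applied Mathematics* **39** (1992) 69–85.
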